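# Personalized Winners: Exact Minimax Designs for Effect Estimation and Their Conflict with Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu, Qian and Gao (2025) score an experiment with one control and two treatments by the mean squared error between the reported effect and the effect of the best treatment. We ask what this objective demands when the population has $S$ strata, each with its own winner. For Gaussian outcomes and a budget of $T$ units, we find the asymptotic minimax risk, with its exact constant, for every number of stages. When $T\ge S$, sequential designs attain $(\sigma_1+\sigma_2)^2\log S/(4\sqrt{2\pi e}\,T)$. With $B$ stages, the factor $1/\sqrt{2\pi e}$ becomes twice the $(B+1)$-fold iterated logarithm of $S$. We then determine when estimation conflicts with selection. With any fixed number of stages, optimal estimation forces a selection regret of larger order than that of a balanced experiment. A sequential design can estimate optimally and still match the worst-case regret of the balanced experiment.

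## 1 Introduction

In clinical trials and online experiments, the better treatment often varies across subgroups. The experimenter then wants to choose a treatment for each subgroup and to report how much the best choices would gain over control. For a single population, the MUSE design of Xu, Qian and Gao (2025) balances these goals through one mean squared error (MSE). Its authors suggest applying it stratum by stratum, and they list pooling across strata and multi-stage designs as future work.

Three distinctions matter once there are many strata.

1. Selected rule vs. **best rule**. An estimator that is unbiased for the effect of the selected treatments inherits their regret as a bias. Its worst-case MSE grows at least linearly in $S$.
2. Balanced vs. **unbalanced recruitment**. Selection needs data from almost every stratum. The average effect of the winners is best estimated by examining a few random strata closely.
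3. Rates vs. **constants**. Giving each goal half of the budget preserves both rates. Whether the goals compete for units can therefore be decided only with sharp constants.

We ask: *how small can the personalized MUSE objective be with a given number of stages, and what does attaining it cost in selection?* For $T\ge S\to\infty$, the minimax MSE in units of $(\sigma_1+\sigma_2)^2/(4T)$ is as follows.

| Stages | Asymptotic minimax MSE |
|---|---|
| one | $2\log S\cdot\log\log S$ |
| two | $2\log S\cdot\log\log\log S$ |
| each further stage | one more logarithm in the last factor |
| unlimited | $\log S/\sqrt{2\pi e}$ |

**Contributions.**

- Methodologically (Section 3), we construct designs that attain these values. The sequential design keeps a stratum under study with probability roughly proportional to the positive part of the unbiased estimate of its squared treatment gap.
- Theoretically (Section 4), we prove matching lower bounds over all designs and estimators (Theorem 4.1). We also show that selection and estimation compete for the budget under any fixed number of stages, and that sequential sampling removes this competition (Theorem 4.2).

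**Organization.** Section 2 formulates the problem and reviews related work. Section 3 describes the designs, Section 4 states the results, and Section 5 discusses limitations. The appendices contain the proofs.

## 2 Problem formulation

### 2.1 Model

There are $S$ strata of equal weight. A unit from stratum $s$ assigned to arm $w\in\{0,1,2\}$ yields an independent outcome $\mathcal N(\mu_{s,w},\sigma_w^2)$. Arm $0$ is the control. The variances are positive, fixed and known, and the means are arbitrary in $[-1,1]$. For a rule $\mathbf w\in\{1,2\}^S$, define

$$\tau(\mathbf w)=\frac1S\sum_s(\mu_{s,w_s}-\mu_{s,0}),\qquad \tau_{\max}=\max_{\mathbf w}\tau(\mathbf w).$$

We write $\phi$ and $\Phi$ for the density and distribution function of a standard normal variable $Z$. We also put

$$N=\min(S,T),\qquad L=\log N,\qquad L_1=\log L,\qquad L_{b+1}=\log L_b .$$

### 2.2 Experiment design

At each stage, the design chooses how many units to recruit from each stratum for each arm. It may use the outcomes of earlier stages and a random seed. The total may never exceed $T$. A *$B$-stage* design has at most $B$ stages, and a *sequential* design ($B=\infty$) has any number.

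**Objective of selection.** The selected rule $\hat{\mathbf w}$ is judged by

$$\mathrm{Reg}=\sup_\mu\mathbb E[\tau_{\max}-\tau(\hat{\mathbf w})].$$

**Objective of estimation.** The reported effect $\hat\tau$ is judged by

$$\mathrm{MSE}=\sup_\mu\mathbb E(\hat\tau-\tau_{\max})^2 .$$

For $S=1$ this is the worst case of the MUSE objective. Let $R_B=R_B(S,T)$ be its infimum over all $B$-stage designs and all estimators.

### 2.3 Literature

Xu, Qian and Gao (2025) treat one stratum. For a fixed nonzero gap, they show that a two-stage design attains the Neyman variance of the true winner. Deng, Pineau and Murphy (2011) adapt recruitment across subpopulations in order to learn a treatment rule. Kong, Valiant and Brunskill (2020) show that, in linear contextual bandits, the optimal value can be estimated from fewer samples than are needed to learn a good policy.

The difficult part of $\tau_{\max}$ is an average of absolute values of Gaussian means. For equal allocation and unrestricted means, the theorem of Cai and Low (2011) gives a risk of order $S/(T\log S)$. When the allocation is free, the problem is a nested expectation. Multilevel Monte Carlo then gives MSE $O(\log^2T/T)$ without a margin condition (Giles and Goda, 2019, Theorem 2). Giles and Haji-Ali (2019) combine that method with adaptive inner sampling.

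The closest work is the preprint *Where curvature matters in adaptive estimation of nested expectations* (arXiv:2612.50848). It bounds the cost of adaptive and of preassigned sampling up to constant factors. Its lower bound, like ours, spreads a drift of random sign over many magnitudes. We therefore claim no priority for the orders of $R_1$ and $R_\infty$. To our knowledge, the exact constants, the orders for $2\le B<\infty$, and the results on joint selection are new.

Our construction uses multilevel telescoping, randomized truncation (Rhee and Glynn, 2015) and inverse probability weights (Horvitz and Thompson, 1952). The critical role of the stopping boundary $\sqrt t$ goes back to Breiman (1967) and Shepp (1967). Iterated logarithms also govern the number of rounds in best-arm identification (Agarwal et al., 2017).

## 3 Experiment design

The target is a linear function of the means plus $(2S)^{-1}\sum_s|\mu_{s,2}-\mu_{s,1}|$. The linear part is easy to estimate. Neyman allocation between the treatments turns the other part into the following problem (Appendix B.1).

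> **Reduced model.** An observation from stratum $s$ is $\mathcal N(\delta_s,1)$, where $|\delta_s|\le A$ for a fixed $A$. The target is $\theta=S^{-1}\sum_s|\delta_s|$.

Fix a small $\eta\in(0,1/10)$ and let $r=1+\eta$. Positive constants $C,c$ may depend on $\eta,A,B$, while constants in $O(\eta)$ do not depend on $\eta$. Limits are taken as $N\to\infty$, uniformly in the means, and inequalities are asserted for large $N$. We write $\bar X_t$ for the mean of the first $t$ observations of a sample.

### 3.1 Levels and probes

Let $T_\circ=T/L^{1/4}$. Let $m=2r^3L_1$ if $B=1$, and $m=L_1^{\,r}$ otherwise. Define

$$n_0=\lceil\max(L^{1/4},T_\circ/S)\rceil,\qquad n_k=\lceil n_0r^{2k}\rceil,\qquad h_k=\sqrt{m/n_k},$$

and let $J$ be the last index with $n_J\le T_\circ$. Put

$$\psi_k(x)=|x|\min\Big\{1,\frac{(|x|/h_k-1)_+}{\eta}\Big\},\qquad D_k(x)=\psi_k(x)-\mathbb E\big[\psi_{k-1}(\bar X_{n_{k-1}})\mid\bar X_{n_k}=x\big].$$

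By sufficiency, $D_k$ does not depend on $\delta$. The $\psi_k$ are $C$-Lipschitz, increase with $k$, and satisfy $0\le|x|-\psi_k(x)\le rh_k$. Hence $|D_k|\le Ch_k$ and

$$|\delta|=\mathbb E_\delta\psi_0(\bar X_{n_0})+\sum_{k=1}^J\mathbb E_\delta D_k(\bar X_{n_k})+O(h_J).\tag{1}$$

Call level $k$ *interior* if $L^2n_0\le n_k\le T/L^3$. Let $t_0$ and $t_1$ be the smallest and largest interior $n_k$. Then $t_0\ge L^{7/4}T/N$, so $\log(t_1/t_0)\le L$. Let $g(\delta)$ be the sum of the interior terms of (1). Summing the bounds on $D_k$ gives $|g|\le\sqrt{N/T}$.

The other terms of (1) can be averaged over strata at negligible cost (Lemma A.1). The main task is to estimate $\bar g=S^{-1}\sum_sg(\delta_s)$.

A *probe* picks a stratum uniformly at random and takes fresh observations up to a randomized stopping time $U$, which may be zero. It reports

$$H=\sum_{k\text{ interior}}\mathbf 1\{U\ge n_k\}\frac{D_k(\bar X_{n_k})}{Q_k(\bar X_{n_k})},\qquad Q_k(x)=\mathbb P(U\ge n_k\mid\bar X_{n_k}=x).\tag{2}$$

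To define $Q_k$, we imagine the sample continued beyond $U$. Sufficiency makes $Q_k$ a known function, and it is positive for the probes below. Thus $\mathbb E_\delta H=g(\delta)$ exactly.

### 3.2 Design with $B$ stages

Let $a_1=m$ and $a_{j+1}=2r\log a_j$, so that $a_B=(2+O(\eta))L_B$. Let $t_*=\lceil t_0/L\rceil$. Draw the first-stage size $U_1\in\{0\}\cup\{t_*,\dots,t_1\}$ with

$$\mathbb P(U_1\ge t)=1/t\qquad(t_*\le t\le t_1).$$

After stage $b<B$, a nonempty probe holds $U_b$ observations. It continues if $U_b\bar X_{U_b}^2\ge a_{B-b+1}$. For $b=1$ we also require $U_1\bar X_{U_1}^2\le m^2$. A continuing probe is enlarged to $U_{b+1}=\lceil a_{B-b}\rceil U_1$ observations.

### 3.3 Sequential design

Let $M=\sqrt L$, and define

$$P(z)=z^2-1-\frac{z^4-6z^2-3}{M},\qquad G=P_++\eta,\qquad q_t(x)=\frac{G(\sqrt t\,x)}t .$$

Then $G\le M$. Apart from the floor $\eta$ and the quartic cutoff, $q_t(x)$ equals $(x^2-1/t)_+$. The cutoff ends sampling once the gap is well resolved. For $0\le\ell\le L$, put

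$$v(\ell)=\sqrt{1+\eta-\ell/L},\qquad \kappa(\ell)=\sqrt\eta/v(\ell)\le1 .$$

A probe proceeds as follows.

1. Draw an interior starting level $j$, with $\mathbb P(j\le k)=\kappa(\log(n_k/t_0))$ for each interior $k$. With the remaining probability, the probe is empty.
2. With probability $M/n_j$, take $n_j$ observations. Otherwise the probe is empty. If they are taken, *keep* the probe at time $n_j$ with probability $G(\sqrt{n_j}\bar X_{n_j})/M$.
3. A probe kept at time $t<t_1$ takes one more observation. If $\bar X_{t+1}=x$, it is kept at time $t+1$ with probability
$$\frac{q_{t+1}(x)}{\mathbb E[q_t(\bar X_t)\mid\bar X_{t+1}=x]}.\tag{3}$$

The probe ends when it is not kept or when it reaches $t_1$. Lemma A.3 shows that (3) is at most one.

> **Algorithm 1.**
> 1. In the first stage, estimate the non-interior terms of (1) as in Lemma A.1.
> 2. If $B<\infty$, run $\lfloor(1-3\eta)T/L\rfloor$ independent probes in parallel and average their reports. If a stage would bring their total above $(1-\eta)T$ units, stop before it and use $0$ instead.
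> 3. If $B=\infty$, run independent probes one after another until the completed probes have used at least $(1-\eta)T$ units. Average their reports.
> 4. Project the average onto $[-\sqrt{N/T},\sqrt{N/T}]$ and add the estimate from step 1.

## 4 Theory

### 4.1 Minimax risk of estimation

**Theorem 4.1.** *As $\min(S,T)\to\infty$, for every fixed $B\ge1$,*

$$R_B=(1+o(1))\,\frac{(\sigma_1+\sigma_2)^2}{2}\,\frac{L\,L_B}{T},\qquad R_\infty=(1+o(1))\,\frac{(\sigma_1+\sigma_2)^2}{4\sqrt{2\pi e}}\,\frac LT .$$

The theorem needs no margin condition and no relation between $S$ and $T$. The control variance does not appear, because a vanishing share of the budget suffices for the control arm.

The constant $1/\sqrt{2\pi e}=\phi(1)$ enters the upper bound through $\mathbb E(Z^2-1)_+=2\phi(1)$, which measures the cost of probing a tied stratum. It enters the lower bound through a stopping problem whose boundary is a $z$-score of one. For finite $B$, the lower bound removes the stages one at a time, and each removal replaces a detection threshold by about twice its logarithm. Appendices B.1–B.3 give the proof.

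### 4.2 Selection versus estimation

In this subsection, $S\to\infty$ and $T/S\to\infty$. Put

$$\Delta_\star=(\sigma_1+\sigma_2)\sqrt{S/T},\qquad c_0=\max_{u\ge0}u\Phi(-u)\approx0.17 .$$

The *balanced design* divides the whole budget equally among the strata, uses Neyman allocation between the treatments, and selects the larger sample mean. Its regret is $(c_0+o(1))\Delta_\star$.

**Proposition 4.1.** *Every design has $\mathrm{Reg}\ge\Delta_\star/8$. If $\mathbb E_\mu[\hat\tau-\tau(\hat{\mathbf w})]=0$ for all $\mu$, then $\mathrm{MSE}\ge\Delta_\star^2/64$.*

The hypothesis follows from the conditional unbiasedness that MUSE asks for, whether imposed jointly or stratum by stratum. That requirement therefore raises the order of the risk from $\log S/T$ to at least $S/T$.

**Theorem 4.2.**

*(a) Fix $B<\infty$ and $\rho\in(0,1)$. Every sequence of $B$-stage procedures with $\mathrm{MSE}\le(1+o(1))R_B/(1-\rho)$ satisfies*

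$$\mathrm{Reg}\ge\Big(\frac18-o(1)\Big)\frac{\Delta_\star}{\sqrt\rho}.$$

*Some such procedures have $\mathrm{Reg}\le(c_0+o(1))\Delta_\star/\sqrt\rho$. In particular, $\mathrm{MSE}\sim R_B$ forces $\mathrm{Reg}/\Delta_\star\to\infty$.*

*(b) There are sequential procedures that satisfy both*

$$\mathrm{MSE}\sim R_\infty\qquad\text{and}\qquad\mathrm{Reg}\le(c_0+o(1))\Delta_\star .$$

Part (a) holds because an optimal $B$-stage design must commit almost its whole budget to $o(S)$ strata in the first stage. Part (b) holds because different strata make the two tasks hard. Selection suffers from gaps of order $\Delta_\star$, and estimation suffers from much smaller gaps. A small pilot measures the share of each kind, and the budget is divided accordingly. Appendix B.4 gives the proof.

## 5 Discussion

With many strata, the personalized MUSE objective can be made logarithmic in their number. The number of stages determines both its exact size and its cost in selection. Several questions remain.

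- **Moderate numbers of strata.** Iterated logarithms grow slowly, and our designs are tuned for the limit. We report no numerical study and make no claim about their performance at practical values of $S$.
- **Limited recruitment.** The designs recruit very heavily from a few strata. The constants under recruitment caps, unequal weights or unknown stratum-specific variances remain open.
- **More treatments.** With three or more treatments, ties can involve several arms, and the stopping problem is no longer one-dimensional.

## References

- Agarwal, A., Agarwal, S., Assadi, S. and Khanna, S. (2017). Learning with limited rounds of adaptivity: coin tossing, multi-armed bandits, and ranking from pairwise comparisons. *COLT*.
- Breiman, L. (1967). First exit times from a square root boundary. *Fifth Berkeley Symposium*.
- Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* 39.
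- Deng, K., Pineau, J. and Murphy, S. A. (2011). Active learning for developing personalized treatment. *UAI*. arXiv:1202.3714.
- Giles, M. B. and Goda, T. (2019). Decision-making under uncertainty: using MLMC for efficient estimation of EVPPI. *Stat. Comput.* 29. arXiv:1708.05531.
- Giles, M. B. and Haji-Ali, A.-L. (2019). Multilevel nested simulation for efficient risk estimation. *SIAM/ASA J. Uncertain. Quantif.* 7.
- Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1.
- Horvitz, D. G. and Thompson, D. J. (1952). A generalization of sampling without replacement from a finite universe. *JASA* 47.
- Kong, W., Valiant, G. and Brunskill, E. (2020). Sublinear optimal policy value estimation in contextual bandits. *AISTATS*.
- Rhee, C.-H. and Glynn, P. W. (2015). Unbiased estimation with square root convergence for SDE models. *Oper. Res.* 63.
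- Shepp, L. A. (1967). A first passage problem for the Wiener process. *Ann. Math. Statist.* 38.
- *Where curvature matters in adaptive estimation of nested expectations.* arXiv:2612.50848.
- Xu, J., Qian, J. and Gao, Z. (2025). MUSE: Multi-treatment experiment design for winner selection and effect estimation. arXiv:2510.04489.

## A Estimator derivations

**Lemma A.1.** *One stage and $o(T)$ units suffice to estimate $\theta-\bar g$ with mean squared error $o(L/T)$.*

*Proof.* If $T_\circ/S\ge L^{1/4}$, average $\psi_0(\bar X_{n_0})$ over all strata. This costs at most $2T_\circ$ units and has variance at most $C/T_\circ$. Otherwise, average it over $\lfloor T_\circ/n_0\rfloor$ random strata, with variance at most $Cn_0/T_\circ\le C\sqrt L/T$.

There are $O(\log L)$ other non-interior levels. For each, average $D_k(\bar X_{n_k})$ over $\lfloor T_\circ/n_k\rfloor$ random strata, using fresh samples. Each average costs at most $T_\circ$ and has variance at most $Cm/T_\circ$. The squared remainder in (1) is also at most $Cm/T_\circ$. ∎

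Call an interior level $k$ *active* for $\delta$ if $h_k/r\le|\delta|\le r^2h_{k-1}$. At most $C$ levels are active, and each satisfies

$$m/r^2\le n_k\delta^2\le r^7m.\tag{4}$$

Below, $\|\cdot\|$ is the $L^2(\mathbb P_\delta)$ norm.

**Lemma A.2.** *Consider a probe of Section 3 with $Q_k\ge c/n_k$ at all interior levels. Suppose that $Q_k(x)\ge\gamma\delta^2$ whenever $k$ is active and $|x-\delta|\le\eta|\delta|$. Then*

$$\|H\|\le(1+o(1))\gamma^{-1/2}+o(1).$$

*If no level is active, then $\|H\|=o(1)$.*

*Proof.* Let $H_k$ be the $k$th term of (2), so that $\|H_k\|^2=\mathbb E_\delta[D_k^2/Q_k]$.

*Active levels.* The event $|\bar X_{n_k}-\delta|>\eta|\delta|$ contributes at most $Cme^{-cm}$ to $\|H_k\|^2$. By the Lipschitz property and (4),

$$\|D_k-(\psi_k-\psi_{k-1})(\delta)\|\le Cn_k^{-1/2}=o(|\delta|).$$

The numbers $(\psi_k-\psi_{k-1})(\delta)$ are nonnegative and sum to at most $|\delta|$. The norms of the active terms therefore sum to at most $(1+o(1))\gamma^{-1/2}+o(1)$.

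*Levels with $|\delta|>r^2h_{k-1}$.* By symmetry, take $\delta>0$. Since $\mathbb E[\bar X_{n_{k-1}}\mid\bar X_{n_k}]=\bar X_{n_k}$, we may replace each $\psi_j(x)$ in $D_k$ by $\psi_j(x)-x$. This is bounded in absolute value by $2|x|\mathbf 1\{x<rh_j\}$. Jensen's inequality and the Gaussian tail bound give

$$\|H_k\|^2\le Cm\exp\{-m(\delta/h_{k-1}-r)^2/4\}.$$

The ratios $\delta/h_{k-1}$ exceed $r^2$ and grow geometrically, so these norms sum to $o(1)$.

*Levels with $|\delta|<h_k/r$.* Here $\psi_j(x)\le|x|\mathbf 1\{|x|>h_j\}$ gives

$$\|H_k\|^2\le Cm\exp\{-m(1-|\delta|/h_k)^2/2\}\le Cme^{-cm}.$$

There are $O(L)$ levels. If $B\ge2$, including $B=\infty$, then $m/\log L\to\infty$, so the norms sum to $o(1)$.

If $B=1$, at most $C$ of these levels have $|\delta|/h_k>1-1/r$, and each has norm $o(1)$. The others satisfy $\|H_k\|^2\le CmL^{-r}$. In this case $U$ is independent of the observations and $Q_k=1/n_k$. Thus, for $j\le k$,

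$$|\mathbb E H_jH_k|=n_j|\mathbb E D_jD_k|\le\sqrt{n_j/n_k}\,\|H_j\|\|H_k\| .$$

The sum of these other terms has second moment at most $C\sum\|H_k\|^2\le CmL^{1-r}=o(1)$. ∎

**Lemma A.3.** *The ratio (3) is at most one. For a probe with starting level $j$ and for $n_j\le t\le t_1$,*

$$\mathbb P(\text{kept at }t\mid\bar X_t)=q_t(\bar X_t).$$

*Proof.* Let $\zeta^2=t/(t+1)$ and $z=\sqrt{t+1}\,x$. Given $\bar X_{t+1}=x$, the variable $Y=\sqrt t\,\bar X_t$ has the law of $\zeta z+\sqrt{1-\zeta^2}Z$. The Hermite polynomials $\mathrm{He}_2=z^2-1$ and $\mathrm{He}_4=z^4-6z^2+3\ge-6$ satisfy $\mathbb E\,\mathrm{He}_i(Y)=\zeta^i\mathrm{He}_i(z)$. Since $P=\mathrm{He}_2-(\mathrm{He}_4-6)/M$,

$$\mathbb EP(Y)-\zeta^2P(z)=(1-\zeta^2)\big(\zeta^2\mathrm{He}_4(z)+6\big)/M\ge0 .$$

Jensen's inequality gives $\mathbb EG(Y)\ge\zeta^2G(z)$. Dividing by $t$ proves the first claim.

The second claim holds at $t=n_j$ by construction. It follows for later $t$ by induction, because the history up to $t$ is independent of $\bar X_{t+1}$ given $\bar X_t$. ∎

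## B Proof

### B.1 Passage between the two models

*Upper bounds.* Fix an integer $j$. A block assigns $\lceil j\sigma_w/(\sigma_1+\sigma_2)\rceil$ units of one stratum to treatment $w$, for $w=1,2$. It uses at most $j+2$ units, and its difference of means has variance $\varsigma^2\le(\sigma_1+\sigma_2)^2/j$. Dividing that difference by $\varsigma$ gives the reduced model with $A=2/\varsigma$. We give it $\lfloor(1-\eta)T/(j+2)\rfloor$ blocks.

The remaining units estimate the linear part of $\tau_{\max}$ with MSE at most $C/T$. They are spread over all strata if $\eta T\ge3S$, and over random strata otherwise.

A reduced-model MSE is multiplied by $\varsigma^2/4$, and a regret by $\varsigma$. Changing the budget by a constant factor changes $L$ and $L_B$ by factors $1+o(1)$. We let $N\to\infty$, then $j\to\infty$ and $\eta\to0$, and pass to a diagonal sequence.

*Lower bounds.* Take $A=1/\max(\sigma_1,\sigma_2)$ and

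$$(\mu_{s,0},\mu_{s,1},\mu_{s,2})=(0,-\sigma_1\delta_s,\sigma_2\delta_s).\tag{5}$$

Each treated outcome is equivalent to one $\mathcal N(\delta_s,1)$ observation, and control outcomes are uninformative. Moreover,

$$\tau_{\max}=\frac{\sigma_1+\sigma_2}2\,\theta+\frac{\sigma_2-\sigma_1}{2S}\sum_s\delta_s .$$

Under the priors of Appendix B.3, the signs are independent and fair, and $\delta_s^2\le A^2S/T$. The last term then has second moment $O(1/T)$.

It remains to show that the reduced model has minimax risks asymptotic to $2LL_B/T$ and $\phi(1)L/T$.

### B.2 Proof of Theorem 4.1: upper bounds

Every probe has $U\le2mt_1\le2mT/L^3$. We use the following consequence of Chernoff's bound. If a fixed number of probes has expected total cost at most $T'-cT$, where $T'\le T$, then

$$\mathbb P(\text{total cost}\ge T')\le e^{-L^2}.\tag{6}$$

Because of the projection in Algorithm 1, an event of this probability adds at most $4(N/T)e^{-L^2}=o(1/T)$ to the MSE for $\bar g$.

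**Finitely many stages: cost.** We have $\mathbb EU_1\le(1+o(1))L$. For $B\ge2$, condition on $U_1=t$.

- Suppose $t\delta^2\le m^{-3}$. Every planned $z$-score then has mean at most $2/m$ in absolute value. Test $b$ is passed with probability at most $Ce^{-a_{B-b+1}/2}=Ca_{B-b}^{-r}$. Thus the expected size is $(1+o(1))t$.
- Suppose $t\delta^2\ge4m^2$. The probe continues with probability at most $e^{-m^2/2}$, so the expected size is again $(1+o(1))t$.
- The remaining values contribute at most $2m\,\mathbb E[U_1;\,m^{-3}<U_1\delta^2<4m^2]\le Cm\log m=o(L)$.

Hence $\mathbb E_\delta U\le(1+o(1))L$.

**Finitely many stages: variance.** Always $Q_k\ge\mathbb P(U_1\ge n_k)=1/n_k$. For $B=1$, (4) lets us take $\gamma=1/(r^7a_1)$ in Lemma A.2.

Let $B\ge2$, let $k$ be active, and let $|x-\delta|\le\eta|\delta|$. The integer $t_x=\lceil r^2a_B/x^2\rceil$ is of order $n_ka_B/m$, so it lies in $[t_*,n_k]$. Condition on $\bar X_{n_k}=x$ and on $U_1=t\in[t_x,n_k)$.

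At each planned size $t'<n_k$, we have $\bar X_{t'}\sim\mathcal N(x,1/t'-1/n_k)$. Since $t'x^2\ge a_B\to\infty$, all these means satisfy $|x|/r\le|\bar X_{t'}|\le2|x|$ with probability $1-o(1)$. On that event, every test before size $n_k$ is passed. The last planned size is at least $mt_x\ge n_k$. Therefore

$$Q_k(x)\ge\frac{1-o(1)}{t_x}\ge(1-O(\eta))\frac{\delta^2}{a_B}.$$

For every finite $B$, Lemma A.2 now gives $\mathbb EH^2\le(2+O(\eta))L_B$. Averaging $\lfloor(1-3\eta)T/L\rfloor$ probes and applying (6) and Lemma A.1 gives risk at most $(2+O(\eta))LL_B/T$.

**Sequential design: variance.** Let $\ell_\delta$ be the projection of $\log(1/(t_0\delta^2))$ onto $[0,L]$. By Lemma A.3,

$$Q_k\ge\kappa(\log(n_k/t_0))\,q_{n_k}\ge c/n_k .$$

Let $k$ be active and $|x-\delta|\le\eta|\delta|$. Then $\log(n_k/t_0)\ge\ell_\delta$. Also $n_kx^2$ is of order $m$, and $1\ll m\ll M$, so $q_{n_k}(x)=(1+o(1))x^2$. Lemma A.2 gives

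$$\mathbb E_\delta H^2\le(1+O(\eta))\,v(\ell_\delta)/\sqrt\eta .\tag{7}$$

**Sequential design: cost.** By Lemma A.3,

$$\mathbb E_\delta U\le M+\sum_{t_0\le t<t_1}\frac{\kappa(\log(t/t_0))}{t}\,\mathbb EG(Z+\delta\sqrt t).$$

We have $P(z)\le z^2-1+12/M$, and $P(z)\le0$ for $z^2\ge2M$. Consequently,

$$\mathbb EP_+(Z+u)\le\begin{cases}2\phi(1)+C|u|+12/M,&u^2\le1,\\ Cu^2,&1<u^2\le8M,\\ Me^{-M},&u^2>8M.\end{cases}$$

The last two ranges contribute $O(M)=o(L)$ to the sum. Since $\int_0^\ell\kappa=2L\sqrt\eta\,(v(0)-v(\ell))$, we obtain

$$\mathbb E_\delta U\le\sqrt\eta\,L\,\big[4\phi(1)\big(v(0)-v(\ell_\delta)\big)+3\eta\big].\tag{8}$$

**Sequential design: risk.** Let $f$ be the fraction of strata with $\delta_s^2\le S/(TL^{3/2})$. The other strata have $\ell_{\delta_s}=0$ and no active level, so $\mathbb E_{\delta_s}H^2=o(1)$ for them. Let $\bar v$ be the mean of $v(\ell_{\delta_s})$ over the strata counted by $f$, with $\bar v=v(0)$ if $f=0$. Average (7) and (8) over all strata and use $4\bar v(v(0)-\bar v)\le1+\eta$. This gives

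$$\mathbb EH^2\cdot\mathbb EU\le(\phi(1)+O(\eta))fL+o(L).$$

Let $T'=(1-\eta)T$, and let $\nu$ be the number of probes run. Their total cost is at most $T'+t_1$. Write $H^{(i)}$ for their reports. Wald's identities give

$$\mathbb E\nu\le\frac{T'+t_1}{\mathbb EU},\qquad \mathbb E\Big(\sum_{i\le\nu}(H^{(i)}-\bar g)\Big)^2\le\mathbb E\nu\cdot\mathbb EH^2 .$$

By (6), $\nu\ge(1-\eta)T'/\mathbb EU$ except with probability $e^{-L^2}$. Together with Lemma A.1, this yields

$$\mathbb E(\hat\theta-\theta)^2\le\big[(\phi(1)+O(\eta))f+o(1)\big]\frac LT .\tag{9}$$

Since $f\le1$, the upper bounds follow. ∎

### B.3 Proof of Theorem 4.1: lower bounds

Let $\mathbb E_0$ refer to a stratum with $\delta=0$, and put $Z_t=\sqrt t\,\bar X_t$ and $Z_0=0$. All stopping times below are bounded and may use independent external randomness.

Define an even function $W\ge0$ by $W=0$ on $[-1,1]$ and

$$W(z)=2(z^2-1)\int_1^z\frac{\phi(1)-y\phi(y)}{(y^2-1)^2\phi(y)}\,dy\qquad(z>1).$$

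**Lemma B.1.** *As $z\to\infty$, $W(z)\sim2\phi(1)/(z^3\phi(z))$. For every stopping time $U$ and every nonincreasing sequence $\omega_t\ge0$,*

$$\mathbb E_0[\omega_U\,U\,W(Z_U)]\le\mathbb E_0\sum_{t=1}^U\omega_t .$$

*Proof.* The asymptotic formula follows from l'Hôpital's rule. It implies $\mathbb EW(Z)<\infty$.

The numerator of the integrand equals $\int_1^y(x^2-1)\phi(x)\,dx$, so the integrand extends smoothly to $y=1$. Thus $W$ is $C^1$ with a locally Lipschitz derivative. Differentiation gives

$$\tfrac12W''-\tfrac z2W'+W=\mathbf 1\{|z|>1\}\qquad(|z|\ne1).$$

Embed the partial sums in a Brownian motion. By Itô's formula, $tW(Z_t)-t$ is a local supermartingale for $t\ge1$. It is bounded below on bounded time intervals, so it is a supermartingale. Its mean $t(\mathbb EW(Z)-1)$ is therefore nonincreasing, and $\mathbb EW(Z)\le1$. For every integer $t\ge0$, we conclude that

$$\mathbb E_0[(t+1)W(Z_{t+1})\mid\mathcal F_t]\le tW(Z_t)+1 .$$

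Multiply by $\omega_{t+1}\le\omega_t$ and apply optional stopping. ∎

Put $\Omega_t=t(1+W(Z_t))$. The lemma gives

$$\mathbb E_0\Omega_U\le2\,\mathbb E_0U,\qquad \Omega_t\ge c\,t\,e^{Z_t^2/2}(1+|Z_t|)^{-3}.\tag{10}$$

**The priors.** Let $d=A\sqrt{N/T}$, $L'=(1-\eta)L$ and $\delta(\ell)=de^{-\ell/2}$. The prior $\pi^0$ draws $\ell\in[0,L']$ from a sub-probability density $p$ and sets $\delta=\pm\delta(\ell)$ with a fair sign. It puts the remaining mass at zero.

- For $B<\infty$, take $p=1/L$.
- For $B=\infty$, take $p=-\Pi'=1/(2L\Pi)$, where $\Pi(\ell)=\sqrt{1-\ell/L}$.

In both cases $1/p\le2L$, and the atom has mass at least $\eta$.

For $|\lambda|\le T^{-1/2}$, define $\pi^\lambda$ by replacing $p$ with $p+\lambda/\delta(\ell)$ and adjusting the atom. Since $|\lambda|/\delta(\ell)\le N^{-\eta/2}/A$, we have $d\pi^\lambda/d\pi^0=1+o(1)$ uniformly. The mean of $|\delta|$ under $\pi^\lambda$ is affine in $\lambda$ with slope $L'$.

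The likelihood ratio of $t$ observations under $\pi^\lambda$, relative to $\delta=0$, is $F_t+\lambda\dot F_t=(1+o(1))F_t$. Here

$$\Lambda_t(\delta)=\cosh(\delta\sqrt t\,Z_t)\,e^{-t\delta^2/2},\qquad F_t=\int\Lambda_t\,d\pi^0\ge\eta,\qquad \dot F_t=\int_0^{L'}\frac{\Lambda_t(\delta(\ell))-1}{\delta(\ell)}\,d\ell .$$

**Lemma B.2.**

*(a) For the sequential prior and every stopping time $U$,*

$$\mathbb E_0\frac{\dot F_U^2}{F_U}\le(1+O(\eta))\frac{L}{\phi(1)}\,\mathbb E_0[UF_U].$$

*(b) Let $0=U_0\le U_1\le\dots\le U_B=U$, where each $U_b$ is determined by the first $U_{b-1}$ observations and the external randomness. For the prior with $p=1/L$,*

$$\mathbb E_0\frac{\dot F_U^2}{F_U}\le\frac L{L_B}\Big\{\big(\tfrac12+O(\eta)\big)\mathbb E_0[U_1;\,U_1d^2\ge L_B]+o(1)\,\mathbb E_0U\Big\}.$$

*Proof.* We have $\dot F_0=0$. For $t\ge1$, write $z=Z_t$ and $u=\delta(\ell)\sqrt t$. Then $|d\ell|=2\,du/u$ and

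$$\Lambda=\cosh(uz)e^{-u^2/2}\le e^{z^2/2-(|z|-u)^2/2}.$$

For an interval $E\subset[1,\infty)$, let $\dot F_t^E$ be the integral of $\Lambda/\delta(\ell)$ over those $\ell\in[0,L']$ for which $u\in E$. The bound on $\Lambda$ and the Cauchy–Schwarz inequality give

$$\dot F_t^E\le2\sqrt t\,e^{z^2/2},\qquad \frac{(\dot F_t^E)^2}{F_t}\le2t\int_E\frac{\Lambda}{p\,u^3}\,du .\tag{11}$$

The last integral is restricted to values of $u$ that correspond to $\ell\in[0,L']$.

For $u\le1$ we have $|\Lambda-1|\le u^2\cosh z$. Hence $|\dot F_t-\dot F_t^{[1,\infty)}|\le4\sqrt t\cosh z$, and (10) gives

$$\big(\dot F_t-\dot F_t^{[1,\infty)}\big)^2/F_t\le C\,\Omega_t .\tag{12}$$

We combine the pieces below using $(x+y)^2\le(1+\eta)x^2+Cy^2$.

*Part (a).* Extend $\Pi$ continuously by constants outside $[0,L']$. Then $\pi^0(|\delta|\le de^{-\ell/2})=\Pi(\ell)$ for all real $\ell$, and $\log\Pi$ is $C/L$-Lipschitz. Put $\omega_t=\Pi(\log(td^2))$ and $\omega_0=1$.

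For $u\ge L$, we have $1/(\delta p)\le2\sqrt t$. Hence $(\dot F_t^{[L,\infty)})^2/F_t\le4tF_t$.

For $1\le u<L$, we have $|\ell-\log(td^2)|\le2\log L$, so $1/p\le(2+o(1))L\omega_t$. By Laplace's method, as $|z|\to\infty$,

$$2\int_1^\infty\Lambda u^{-3}\,du\sim\frac1{|z|^3\phi(z)}\sim\frac{W(z)}{2\phi(1)}.$$

Use the second bound of (11) when $|z|$ exceeds a large constant depending on $\eta$, and the first bound otherwise. This gives

$$\frac{(\dot F_t^{[1,L)})^2}{F_t}\le(1+2\eta)\frac L{\phi(1)}\,\omega_t\,tW(Z_t)+Ct .$$

Next,

$$F_t\ge e^{-\eta}\pi^0(t\delta^2\le2\eta)\ge(1-2\eta)\omega_t .$$

Since $F_t$ is a martingale under $\mathbb E_0$, Lemma B.1 yields

$$(1-2\eta)\,\mathbb E_0[\omega_UUW(Z_U)]\le\sum_{t\ge1}\mathbb E_0[F_t;\,U\ge t]=\mathbb E_0[UF_U].$$

By (10) and $F_U\ge\eta$, all other terms have expectation at most $C\,\mathbb E_0[UF_U]$. This proves (a).

*Part (b).* Define

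$$\alpha_0=L,\qquad z_j=\sqrt{2(1-\eta)\log\alpha_j},\qquad \alpha_{j+1}=(1-\eta)^2z_j^2 .$$

Then $\alpha_B\sim2(1-\eta)^3L_B$, so $\alpha_B\ge L_B$. We will use two implications:

$$\begin{aligned}|z|\le z_j&\ \Longrightarrow\ \Lambda\le e^{z^2/2}\le\alpha_j^{1-\eta},\\ |z|>z_j\text{ and }u^2<\alpha_{j+1}&\ \Longrightarrow\ \Lambda\le e^{(1-\eta^2)z^2/2}.\end{aligned}\tag{13}$$

Take $E=[1,\sqrt{\alpha_1})$. Use the first bound of (11) for $|z|\le z_0$ and the second for $|z|>z_0$. With (10) and (13), both cases give

$$(\dot F_t^E)^2/F_t\le CL^{1-c}\,\Omega_t .$$

Apply the second bound of (11) also to $[\sqrt{\alpha_1},\infty)$. Together with (12), this gives

$$\mathbb E_0\frac{\dot F_U^2}{F_U}\le(1+\eta)L\,K_B(\alpha_1)+CL^{1-c}\,\mathbb E_0U,\tag{14}$$

where

$$K_b(\alpha)=2\,\mathbb E_0\int_0^d\Lambda_{U_b}(\delta)\,\mathbf 1\{U_b\delta^2\ge\alpha\}\,\frac{d\delta}{\delta^3}.$$

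The process $\Lambda_t(\delta)$ is a martingale, and $U_b$ is known at time $U_{b-1}$. We may therefore replace $\Lambda_{U_b}$ by $\Lambda_{U_{b-1}}$ in $K_b$. For $b=1$, this gives

$$K_1(\alpha)\le\mathbb E_0[U_1;\,U_1d^2\ge\alpha]/\alpha .$$

For $b\ge2$ and $\alpha=\alpha_j$, make the same replacement, put $t=U_{b-1}$, and cover the domain of integration by three regions.

- The region $t\delta^2\ge\alpha_{j+1}$ contributes at most $K_{b-1}(\alpha_{j+1})$.
- The region $\Lambda_t\le\alpha_j^{1-\eta}$ contributes at most $\alpha_j^{-\eta}\mathbb E_0U$.
- In the remaining region, $t\ge1$ and (13) forces $|z|>z_j$. Also $u>1/|z|$, because $e<\Lambda\le e^{u|z|}$. By (13) and (10), twice the integral is at most $tz^2e^{(1-\eta^2)z^2/2}\le C\alpha_j^{-c}\Omega_t$.

Thus

$$K_b(\alpha_j)\le K_{b-1}(\alpha_{j+1})+C\alpha_j^{-c}\,\mathbb E_0U .$$

Iterate from $K_B(\alpha_1)$ down to $K_1(\alpha_B)$. Since $\alpha_j^{-c}=o(1/L_B)$ for every $j<B$, substitution in (14) proves (b). ∎

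**Completion of the proof.** Given $\lambda$, draw the $\delta_s$ independently from $\pi^\lambda$. Let $U^s$ be the number of observations from stratum $s$. The score of the experiment for $\lambda$ is

$$\sum_s\frac{\dot F_{U^s}}{F_{U^s}+\lambda\dot F_{U^s}},$$

where each summand is evaluated on the data of its own stratum.

Reveal the observations one at a time. The $s$th summand is the posterior mean of the bounded, centered prior score of $\delta_s$. It is therefore a martingale starting at zero. Only one summand changes at each step, so the summands are orthogonal.

For stratum $s$, regard the seed and the complete observation sequences of all other strata as external randomness. Then $U^s$ is a stopping time. For a $B$-stage design, it has the structure required in Lemma B.2(b). Changing measure in stratum $s$ alone shows that the Fisher information and the budget satisfy

$$I(\lambda)=(1+o(1))\sum_s\mathbb E_0\frac{\dot F_{U^s}^2}{F_{U^s}},\qquad \sum_s\mathbb E_0[U^sF_{U^s}]\le(1+o(1))T .$$

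Let $T_h=\sum_s\mathbb E[U_1^s;\,U_1^sd^2\ge L_B]\le T$. This depends only on the first-stage allocation, and not on $\lambda$ or $\eta$. Lemma B.2 gives

$$I(\lambda)\le\begin{cases}(1+O(\eta))\,LT/\phi(1),&B=\infty,\\ (1+O(\eta))\,L\,(T_h+o(T))/(2L_B),&B<\infty.\end{cases}$$

Give $\lambda$ the density $\sqrt T\cos^2(\pi\sqrt T\lambda/2)$ on $[-T^{-1/2},T^{-1/2}]$. Its Fisher information is $\pi^2T$. The van Trees inequality (Gill and Levit, 1995) states that any estimator of an affine function of $\lambda$ with slope $L'$ has Bayes MSE at least

$$\frac{L'^2}{\sup_\lambda I(\lambda)+\pi^2T}.$$

It applies because the likelihood is polynomial in $\lambda$ and the score is bounded and centered.

The target $\theta$ differs from $\int|\delta|\,d\pi^\lambda$ by at most $d^2/S\le A^2/T$ in mean square, which is negligible. The risk is therefore at least

$$(1-O(\eta))\frac{\phi(1)L}T\quad(B=\infty),\qquad (2-O(\eta))\frac{LL_B}{T_h+o(T)}\quad(B<\infty).\tag{15}$$

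Use $T_h\le T$ and let $\eta\to0$. ∎

### B.4 Proofs of Proposition 4.1 and Theorem 4.2

We begin with a standard bound of Assouad type. Suppose the seed determines a set $\mathcal L$ of strata and an upper bound $T_{\mathcal L}$ on the number of treated units they receive. In (5), let $\delta_s=\pm\epsilon$ with independent fair signs, where $\epsilon\le A$.

Condition on the seed. Flipping sign $s$ gives Kullback–Leibler divergence $2\epsilon^2\mathbb EU^s$. By the inequalities of Pinsker and Jensen, the selection in stratum $s$ is wrong with probability at least $\frac12(1-\epsilon\sqrt{\mathbb EU^s})$, where the expectation now includes the signs. Sum over $\mathcal L$, apply Cauchy–Schwarz, and average over the seed:

$$\mathrm{Reg}\ge\frac{(\sigma_1+\sigma_2)\epsilon}{2}\left(\frac{\mathbb E|\mathcal L|}S-\epsilon\sqrt{\frac{\mathbb ET_{\mathcal L}}S}\right).\tag{16}$$

*Proof of Proposition 4.1.* In (16), take all strata, $T_{\mathcal L}=T$ and $\epsilon=\frac12\sqrt{S/T}$. This gives the first claim. Under the unbiasedness hypothesis, the bias of $\hat\tau$ for $\tau_{\max}$ is minus the expected regret. Hence $\mathrm{MSE}\ge\mathrm{Reg}^2$. ∎

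*Proof of Theorem 4.2(a).* Since (15) holds for every small $\eta$, the assumption on the MSE gives $T_h\ge(1-\rho-o(1))T$. Let

$$\mathcal L=\{s:U_1^sd^2<L_B\},\qquad T_{\mathcal L}=T-\sum_{s\notin\mathcal L}U_1^s .$$

At most $Td^2/L_B=o(S)$ strata lie outside $\mathcal L$, and $\mathbb ET_{\mathcal L}=T-T_h\le(\rho+o(1))T$. Apply (16) with $\epsilon=\frac12\sqrt{S/(\rho T)}$ to obtain the lower bound.

For attainability, give $\rho T$ first-stage units to the balanced design and the rest of the budget to the design of Theorem 4.1. If $\mathrm{MSE}\sim R_B$, the lower bound holds for every $\rho>0$, which proves the last claim. ∎

*Proof of Theorem 4.2(b).* We work in the reduced model, where selecting the wrong sign in stratum $s$ costs $|\delta_s|/S$.

Run a pilot on $\lceil\sqrt S\rceil$ independently chosen strata, with $\lceil L^2T/S\rceil$ observations each. It costs $o(T)$ units. Let $\hat\beta$ be the fraction of pilot means whose square exceeds $S/(TL)$, and let $\beta=\mathbb E\hat\beta$. Then $\mathbb E(\hat\beta-\beta)^2\le S^{-1/2}$.

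The variance of a pilot mean is negligible compared with $S/(TL)$. Two facts follow, uniformly in the means.

- The fraction of strata with $\delta_s^2\ge4S/(TL)$ is at most $\beta+o(1)$.
- For each fixed $C$, the fraction with $\delta_s^2\le CS/(TL^{3/2})$ is at most $1-\beta+o(1)$.

Let $\hat\rho$ be the projection of $\hat\beta$ onto $[\eta,1-\eta]$. Spend a fraction $\hat\rho$ of the remaining budget equally across strata, and select by the signs of these sample means. Run Algorithm 1 with the rest.

Strata with $\delta_s^2<4S/(TL)$ contribute $o(\sqrt{S/T})$ to the regret. Given the pilot, the definition of $c_0$ and (9) therefore bound the regret and the MSE by

$$\Big(\frac{c_0\beta}{\sqrt{\hat\rho}}+o(1)\Big)\sqrt{\frac ST}\qquad\text{and}\qquad\Big((\phi(1)+O(\eta))\frac{1-\beta}{1-\hat\rho}+o(1)\Big)\frac LT .$$

Both $\beta/\sqrt{\hat\rho}$ and $(1-\beta)/(1-\hat\rho)$ are $C$-Lipschitz functions of $\hat\beta$. Both are at most $1/(1-\eta)$ when $\hat\beta=\beta$. Their expectations are thus at most $1+O(\eta)$. Appendix B.1 transfers the two bounds to the original model, and letting $\eta\to0$ completes the proof. ∎
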